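# A Four-Thirds Law for TopK Pruning: Filter Diversity Separates Pruning during Training from Pruning after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

TopK pruning acts on each filter separately, so different filters can keep different coordinates. We show that this disagreement determines when a pruned network generalizes. We study a two-layer ReLU CNN with $m$ filters per class, trained from vanishing random initialization on $n$ samples with signal strength $\mu$ and noise level $\sigma_\xi$. Each filter keeps $K=pd$ of its $d$ weights after every gradient step. We prove matching upper and lower bounds on the test error in terms of $n\mu^4/(\sigma_\xi^4d_{\rm eff})$, where
$$d_{\rm eff}=\widetilde\Theta\big(dp^{4/3}+K/m\big).$$
A wide pruned network therefore behaves as if it had polynomially fewer than $K$ noise coordinates. In contrast, pruning the trained dense network leaves an effective dimension of at least about $dp^{6/5}$, with or without fine-tuning. At equal sparsity, pruning during training can thus reach arbitrarily small test error where pruning after training has error nearly $1/4$ or more.

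## 1. Introduction

Weights can be removed from a network before, during, or after training. Pruning during training (PDT) is usually motivated by its cost, while pruning after training (PAT) is the usual standard for accuracy (Han et al., 2015). Whether PDT can also have a statistical advantage is less clear.

The signal-noise model of Cao et al. (2022) allows such questions to be answered precisely. For dense ReLU CNNs, Kou et al. (2023) located the transition from harmful to benign overfitting at $n\mu^4\asymp\sigma_\xi^4d$. This threshold does not depend on the width.

The work closest to ours is Ren et al. (2026), who introduced per-filter TopK pruning into this model. They attribute its benefit to the smaller amount of noise that each filter retains, and their conditions on $K$ do not involve the width. Reasoning about one filter at a time suggests replacing $d$ by $K$ in the dense threshold. However, the network averages its filters. All filters of a class keep the same signal coordinate, but they need not keep the same noise coordinates. This leads to our question:

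*Do different filters prune the same weights, and how does the answer affect generalization?*

We make the following contributions.

- We determine the benign overfitting threshold of TopK training up to absolute constants. For wide networks it scales as $K^{4/3}d^{-1/3}$ up to a logarithm, and this scaling is reached at width about $(d/K)^{1/3}$ (Theorems 4.2 and 4.3).
- We prove that PAT has a polynomially larger threshold, because dense training makes the filters more alike before their masks are chosen (Theorem 4.4 and Corollary 4.5).
- We control the actual TopK trajectory, including regrown weights and changing ReLU activations (Propositions 5.2 and B.1).

**Notation.** We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\|\cdot\|$ for the Euclidean or operator norm. For a vector $x$, $x_S$ sets the entries outside $S$ to zero. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A tilde hides powers of $\log(1/p)$.

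## 2. Related Work

**Theory of Pruning.** Yang et al. (2025) bound the test loss of CNNs with polynomial ReLU activation under random pruning at initialization. Ren et al. (2026) state a test-loss guarantee for TopK training that requires $K=O(\sqrt n\mu^2/\sigma_\xi^2)$. We study the test error, a less demanding criterion, and give two-sided bounds. Vural & Erdogdu (2024) obtain optimal rates for sparse index models using one support shared by all neurons. Kumar et al. (2024) give barriers to pruning at initialization, and Pham et al. (2026) study such masks through graphon limits and tangent kernels. Empirically, masks often stabilize early (You et al., 2020), and width helps at a fixed parameter count (Golubeva et al., 2021).

**Benign Overfitting and Ensembles.** We use the signal-noise decomposition of Cao et al. (2022), and the observation of Kou et al. (2023) that activated samples of a filter's own class stay active. The principle that correlation between members limits the gain from averaging is familiar from random forests (Breiman, 2001). The overlap of the top entries of two correlated Gaussian vectors is also known, and appears in Papadimitriou & Vempala (2019). To our knowledge, its role in the test error of pruned networks and the resulting separation are new.

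## 3. Problem Setup

We use the two-class case of the model of Ren et al. (2026).

**Definition 3.1.** The label $y$ is uniform on $\{1,2\}$. The input consists of two patches in random order: the signal $\mu e_y\in\mathbb R^d$ and an independent noise vector $\xi$. The first two coordinates of $\xi$ vanish. The other $D=d-2$, called noise coordinates, are i.i.d. $\mathcal N(0,\sigma_\xi^2)$.

**Network architecture and loss function.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the logits are
$$F_j(W,x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},\mu e_y\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big],\qquad j=1,2.$$
The training loss $L_S$ is the mean softmax cross-entropy on $n$ independent samples.

Let ${\rm err}_\beta(W)$ be the test error of the rule that predicts class 1 when $F_1-F_2\ge\beta$. The ordinary test error is ${\rm err}_0$. The *centering offset* $\beta^*$ is the mean contribution of a fresh noise patch to $F_1-F_2$. It is computable from $W$ and $\sigma_\xi$ alone.

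**Training algorithm.** We run full-batch gradient descent from *vanishing random initialization*. That is, $W^{(0)}=0$, and the factors $\sigma'$ in the first gradient are evaluated at independent standard Gaussian filters. This is the limit of $\mathcal N(0,\sigma_0^2)$ initialization as $\sigma_0\downarrow0$ in the first step.

**TopK weight pruning strategies.** TopK keeps, in each filter, the entries whose magnitude is at least the $K$-th largest. Put $p=K/d$ and fix $\lambda>0$.

1. **PDT** applies TopK after every step, with learning rate $\eta=\lambda nm/(\sigma_\xi^2K\log(1/p))$. Pruned weights receive gradients and can return.
2. **PAT** takes $t$ dense steps with $\eta=\lambda nm/(\sigma_\xi^2d)$ and applies TopK once. It then takes $t'\ge0$ fine-tuning steps on the retained weights, with any learning rate.

In both cases $\eta$ is scaled so that one step changes the training margins by a constant.

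## 4. Main Results

Our results hold in the following regime.

*Condition* 4.1.

1. The dimension and sample size satisfy $d\ge np^{-4}$ and $n\ge1/p$.
2. The width satisfies $\log(1/p)\le m\le n$.
3. The signal satisfies $p^{-2}\le n\mu^2/\sigma_\xi^2\le p^2d$.

The last item ensures that the signal survives pruning and that the training set is fitted by memorizing noise. By item 1, it covers the whole range $dp^{4/3}\le n\mu^4/\sigma_\xi^4\le d$. Define
$$d_{\rm eff}=dp^{4/3}\log^{2/3}(1/p)+\frac{K\log(1/p)}m,\qquad \mathcal S=\frac{n\mu^4}{\sigma_\xi^4\,d_{\rm eff}}.$$

**Theorem 4.2.** *For every $\lambda>0$, $t\ge1$ and $\delta\in(0,1/4)$ there is $p_0>0$ such that, under Condition 4.1 with $p\le p_0$, the PDT iterate $W^{(t)}$ satisfies the following with probability at least $1-\delta$.*

1. *The training loss is small: $L_S(W^{(t)})\le4/(\lambda t)$.*
2. *The centered test error satisfies ${\rm err}_{\beta^*}(W^{(t)})\le\exp(-c\,\mathcal S)$.*
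3. *For every $\beta$, including $\beta=0$, ${\rm err}_\beta(W^{(t)})\ge\frac12\bar\Phi(C\sqrt{\mathcal S})$.*

The constants $c,C$ do not depend on $\lambda$ or $t$, so the transition lies at $\mathcal S\asymp1$. The theorem allows $p$ to be polynomially small in $d$. When the density and the width are held fixed, centering can be dropped.

**Theorem 4.3.** *Fix $\lambda,t,\delta$ and $p\le p_0$ as above, together with $m\ge\log(1/p)$ and $\nu>0$. Let $n\to\infty$ with $d/n\to\infty$, $\log^2d=o(n)$ and $n\mu^4/(\sigma_\xi^4d)\to\nu$. Then, with probability at least $1-\delta-o(1)$, the PDT iterate satisfies*
$$\tfrac12\bar\Phi(C\sqrt{\mathcal S})\le{\rm err}_0(W^{(t)})\le\exp(-c\,\mathcal S).$$

We next show that the exponent $4/3$ is lost if pruning is postponed.

**Theorem 4.4.** *For every $\lambda,\gamma>0$ there is $t_0$ with the following property. For all $t\ge t_0$, $t'\ge0$ and $\delta>0$ there is $p_0>0$ such that, under Condition 4.1 with $p\le p_0$, the output $W$ of PAT satisfies, with probability at least $1-\delta$,*
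$$\inf_\beta{\rm err}_\beta(W)\ge\frac12\bar\Phi\Bigg(\sqrt{\frac{n\mu^4}{\sigma_\xi^4\,dp^{6/5+\gamma}}}\Bigg).$$

Since $6/5<5/4<4/3$, taking $\gamma=1/40$ gives a separation.

**Corollary 4.5.** *Fix $\lambda,\epsilon>0$ and $t'\ge0$. Take $t$ large and then $p$ small, and set $m=\lceil1/p\rceil$ and $\nu=p^{5/4}$. In the limit of Theorem 4.3, with probability at least $1-\epsilon$:*

1. *PDT has training loss and ordinary test error at most $\epsilon$.*
2. *PAT has test error at least $1/4-\epsilon$, whatever offset is used.*

For wide networks, the two thresholds on $n\mu^4$ differ by a factor of at least $(d/K)^{2/15-\gamma}$, up to a logarithm.

## 5. Overview of Proof Technique

This section fixes notation and explains the two main ideas. The proofs are in the appendix.

### 5.1. Key Technique 1: Coordinate-wise Analysis of the Trajectory

By rescaling, we assume $\sigma_\xi=1$ from now on.

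**Definition 5.1.** Let $\Xi\in\mathbb R^{n\times D}$ be the training noise matrix, with columns $\zeta_k$. Let $M_i^{(s)}$ be the correct logit minus the other logit on sample $i$ at step $s$, and put $\ell_i^{(s)}=1/(1+e^{M_i^{(s)}})$.

For a filter $q=(j,r)$, put $c_i=1$ if $y_i=j$ (*own class*) and $c_i=-1$ otherwise. Let $g_i^{(s)}\in\{0,1\}$ be the factor $\sigma'$ on $\xi_i$, which we call the *gate*. Sample $i$ is *active* when its gate is 1. Set
$$a_i^{(s)}=\sqrt{2/n}\;c_i\ell_i^{(s)}g_i^{(s)},\qquad\alpha^{(t)}=\sum_{s<t}a^{(s)}.$$
Measure weights in units of $\eta/(m\sqrt{2n})$. Let $v^{(s)}\in\mathbb R^D$ be the noise part of the filter, $h^{(s)}=\Xi v^{(s)}$, and $S_s$ the set of retained noise coordinates. We add the subscript $q$ when needed.

With $H_\tau(x)=x\mathbb 1\{|x|\ge\tau\}$ and $\tau_s$ the TopK threshold, PDT reads
$$v_k^{(s+1)}=H_{\tau_{s+1}}\big(v_k^{(s)}+\langle a^{(s)},\zeta_k\rangle\big).\tag{1}$$
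We call the argument of $H$ the *candidate*. Each nonzero $v_k^{(t)}$ equals $\langle\alpha^{(t)}-\alpha^{(s)},\zeta_k\rangle$ for some $s<t$.

The recursion applies one map with $O(n)$ parameters to $D\gg n$ columns. Uniform convergence therefore lets us count coordinates by Gaussian probabilities, although the parameters depend on the data. This gives the following.

**Proposition 5.2.** *Under Condition 4.1, for fixed $\lambda,t$ and $p\to0$, with probability $1-o(1)$ every PDT filter satisfies*
$$|S_1\triangle S_2|\le dp^{1.21-o(1)},\qquad|S_s\triangle S_{s+1}|\le dp^{3/2-o(1)}\quad(2\le s<t).$$

### 5.2. Key Technique 2: Mask Overlap Analysis

The test error is governed by the noise that survives averaging over filters. At the first step, each filter is active on a random half of the samples, so the gradients of two filters of a class have correlation $1/2$. Two Gaussians with correlation $\theta$ both fall in their top $p$ fraction with probability $\widetilde\Theta(p^{2/(1+\theta)})$. Two masks therefore share about $dp^{4/3}$ coordinates.

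Proposition 5.2 makes changes after the second step negligible. The second step needs its own overlap estimate, since $1.21<4/3$.

Each filter soon becomes active on three quarters of its own class. Under PDT, the mask is essentially fixed by then. Under PAT it is not, and the correlation rises to at least about $2/3$. This gives the exponent $2/(1+2/3)=6/5$.

## 6. Conclusion and Future Work

The effective dimension of a TopK-pruned CNN is, up to a logarithm, the average number of coordinates shared by two of its filters. Pruning during training preserves more of the diversity created by the initial gates than pruning after training does.

Our analysis covers two classes, vanishing initialization, and an arbitrary but fixed number of steps. The upper bound without centering is proved only at fixed density and width, and we do not claim that $6/5$ is the exact exponent for PAT. Removing these restrictions is a natural next step.

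## A. Preliminary Lemmas

Except in Appendix D, $o(1)$ refers to $p\to0$, uniformly under Condition 4.1 and over filters. Constants in $O(\cdot)$ may depend on $\lambda,t,t'$. Errors in vector identities are measured in norm.

Define $u$ by $2\bar\Phi(u)=p$. Then $u^2\sim2\log(1/p)$, $e^{-u^2/2}\asymp pu$, and $\bar\Phi(xu)=p^{x^2+o(1)}$ for fixed $x>0$. We write $\zeta$ for a fresh $\mathcal N(0,I_n)$ vector, and $\Xi_E$ for the submatrix with columns in $E$.

Besides Gaussian concentration and the Hoeffding, McDiarmid and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use the following facts (Vershynin, 2018; Haussler, 1995).

- For a class of VC dimension $V\le D$, the expected uniform deviation of empirical frequencies on $D$ samples is at most $C\sqrt{V/D}$. On any $D$ points, the class has at most $(eD/V)^V$ traces, and a Hamming $\epsilon D$-net of size $(C/\epsilon)^{CV}$.
- For a standard Gaussian matrix $G$ with at most $n$ rows, and a set $X\ni0$ of radius $\epsilon$ with covering numbers $N(X,\cdot)$, the inequalities of Chevet and Dudley give
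$$\mathbb E\sup_{x\in X}\|Gx\|\le\epsilon\sqrt n+C\int_0^\epsilon\sqrt{\log N(X,z)}\,dz.$$

A *parameter* $\pi$ consists of at most $t$ vectors $a^{(s)}$ of norm at most $\sqrt2$, with thresholds $\tau_{s+1}\ge0$. Let $V_\pi(\zeta)$ be the output of (1) on the column $\zeta$, and put $v_\pi=(V_\pi(\zeta_k))_k$.

**Lemma A.1.** *Fix $J$ and put $\varepsilon_0=\sqrt{n/d}$. With probability $1-O(e^{-n})$:*

1. *For all $E\subset[D]$, $\|\Xi_E\|^2\le C\big(n+|E|\log(eD/|E|)\big)$.*
2. *Let $\mathcal H$ be any Boolean combination of $J$ half-spaces, and let $b,b'$ be any unit vectors. The averages over the columns of $\mathbb 1_{\mathcal H}$, $\langle b,\cdot\rangle\mathbb 1_{\mathcal H}$ and $\langle b,\cdot\rangle\langle b',\cdot\rangle\mathbb 1_{\mathcal H}$ are within $O(\varepsilon_0\log(1/\varepsilon_0))$ of their Gaussian means.*
3. *For all $U\subset[n]$, all $\epsilon\in[e^{-n},1]$ and all $\pi,\pi'$ whose vectors vanish on $U$,*
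$$\|v_\pi-v_{\pi'}\|\le\epsilon\sqrt d\quad\Longrightarrow\quad\|(\Xi(v_\pi-v_{\pi'}))_U\|=O\big(\epsilon\sqrt{nd\log(e/\epsilon)}\big).$$
4. *For every PDT filter, every set $U$ of initially inactive samples and every $\alpha$ vanishing on $U$, the vector $x=(\Xi^\top\alpha)_{S_1}$ satisfies $\|(\Xi x)_U\|\le C\sqrt n\|x\|$.*

*Proof of Lemma A.1.* Item 1 follows from the Gaussian operator norm bound and a union bound over $E$.

For item 2, Boolean combinations of $J+6$ half-spaces have VC dimension $O(n)$. By McDiarmid's inequality, their frequencies are uniformly accurate to $O(\varepsilon_0)$. Put $R^2=2\log(1/\varepsilon_0)$. On the set where both linear forms have magnitude at most $R$, write each form as a signed integral of indicators over $[0,R]$. The resulting error is $O(R^2\varepsilon_0)$. The complement contains $O(\varepsilon_0D)$ columns. It contributes $O(R^2\varepsilon_0)$ to the average by item 1, and the same order to the mean.

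For item 3, fix $U$ and condition on the other rows, assuming that they satisfy item 1. All the vectors $v_\pi$ in question are then fixed. Their masks belong to a class of VC dimension $O(n)$. Given the masks, $v_\pi$ is linear in $(a^{(s)})_s$, with operator norm $O(\sqrt d)$.

If $z\ge n/D$, changing the masks on $zD$ columns moves $v_\pi$ by $O(\sqrt{dz\log(e/z)})$. If $z<n/D$, there are only $(C/z)^{O(n)}$ mask sequences in total. Hence $\{v_\pi/\sqrt d\}$ has covering number $(C/z)^{O(n)}$ at every scale $z\le1$. Apply the Chevet–Dudley bound to the differences of norm at most $\epsilon$. Gaussian concentration gives failure probability $e^{-5n}$, which permits a union bound over $U$ and dyadic $\epsilon$.

For item 4, condition on the labels. The mask $S_1$ is determined by the filter's class, its two initial signal gates, its initially active set, and the rows in that set. Fix these choices and $U$, and condition on the rows outside $U$. Then $x$ lies in a fixed subspace of dimension at most $n$. The rows in $U$ have operator norm at most $C\sqrt n$ on it, except with probability $e^{-5n}$. There are at most $8\cdot4^n$ choices. □

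We fix $J$ large in terms of $t$. Since $\varepsilon_0\le p^2$, item 2 evaluates sums over columns to within $dp^{2-o(1)}$. We record three consequences.

*Small sets.* Suppose $x$ is supported on $dp^{\vartheta-o(1)}$ coordinates, with $\vartheta\le2$, and each $x_k$ is one of $O(1)$ linear forms in $\zeta_k$ of norm $O(1)$. Item 1 gives
$$\|x\|^2,\ \|x\|_1,\ \|\Xi x\|\le dp^{\vartheta-o(1)}.\tag{2}$$

*Mask sizes.* If $a^{(s-1)}\ne0$, tied candidates lie on $O(1)$ hyperplanes. Hence $K-2\le|S_s|\le K+O(d\varepsilon_0\log(1/\varepsilon_0))$.

*One-shot masks.* Suppose $S$ is obtained by applying TopK to a filter with noise part proportional to $\Xi^\top\hat a$, where $\|\hat a\|=1$. The sets $S$ and $\{k:|\langle\hat a,\zeta_k\rangle|\ge u\}$ are nested, so they differ in at most $dp^{2-o(1)}$ coordinates. Thus, in operator norm,
$$\Xi_S\Xi_S^\top=K\big(I+\kappa\hat a\hat a^\top+o(1)\big),\qquad\kappa=2u\phi(u)/p\sim u^2.\tag{3}$$

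Let $\bar g_i^{(s)}$ be the mean gate of sample $i$ over the filters of its own class.

**Lemma A.2.** *For PDT and for dense training, with probability $1-o(1)$, for all $q\ne q'$:*

1. *Each of the eight cells determined by $(y_i,g_{q,i}^{(0)},g_{q',i}^{(0)})$ contains $n/8+o(n/u^2)$ samples.*
2. *We have $n^{-1}\sum_i(\bar g_i^{(0)}-1/2)^2=o(1)$. In each class, a fraction $1/2+o(1)$ of the filters are initially active on their own signal.*
3. *On each cell with $g_{q,i}^{(0)}=0$, the empirical distribution of $h_{q,i}^{(1)}/\|v_q^{(1)}\|$ tends to $\mathcal N(0,1)$.*

*Proof of Lemma A.2.* Let $\omega_q$ be the noise part of the Gaussian filter that defines the initial gates. All pairwise cosines of these vectors are $O(\sqrt{\log n/d})$. Hoeffding's inequality gives item 1 with error $O(\sqrt{n\log n})$, which is $o(n/u^2)$ because $n\ge1/p$. Item 2 holds because each fraction has variance $1/(4m)$.

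For item 3, let $\Pi$ project onto the span of $\omega_q,\omega_{q'}$. Given the data, $v=v_q^{(1)}$ has at most $2^{n+2}$ possible values, and $\Pi$ is independent of the data. Hence $\|\Pi v\|\le C\sqrt{n/d}\|v\|$ and $\|\Xi\Pi\|\le C\sqrt n$, except with probability $O(e^{-n})$. It follows that $\|\Xi\Pi v\|=o(\sqrt n\|v\|)$.

Now condition on the labels, the initialization, $\Xi\Pi$, and the rows initially active in $q$. For the remaining rows, the entries of $\Xi(I-\Pi)v$ are i.i.d. centered Gaussians of variance $(1-o(1))\|v\|^2$. The DKW inequality and a union bound over pairs finish the proof. □

**Lemma A.3.** *Let $\hat a,\hat c$ be unit vectors with $\theta=\langle\hat a,\hat c\rangle\in[0,1)$. Let $0<z<u$ and $\langle\alpha,\hat c\rangle\ge0$. Then*
$$\mathbb E\big[\langle\alpha,\zeta\rangle\mathbb 1\{|\langle\hat a,\zeta\rangle|\ge u,\ \langle\hat c,\zeta\rangle\ge z\}\big]\ge\langle\alpha,\hat a\rangle\,Q(\theta,z),$$
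*where*
$$Q(\theta,z)=\phi(u)\Big[\bar\Phi\Big(\frac{z-\theta u}{\sqrt{1-\theta^2}}\Big)-\bar\Phi\Big(\frac{z+\theta u}{\sqrt{1-\theta^2}}\Big)\Big]$$
*is nonnegative and increasing in $\theta$.*

*Proof of Lemma A.3.* Gaussian integration by parts shows that the expectation equals the right side plus
$$\langle\alpha,\hat c\rangle\phi(z)\,\mathbb P\big(|\langle\hat a,\zeta\rangle|\ge u\mid\langle\hat c,\zeta\rangle=z\big)\ge0.$$
Also $Q(0,z)=0$, and the $\theta$-derivatives of the two arguments of $\bar\Phi$ have the signs of $\theta z-u<0$ and $\theta z+u>0$. □

We work on the events of Lemmas A.1 and A.2 from now on.

## B. Training Dynamics under TopK Pruning

Put $\ell_0=1/2$, and for $s\ge1$ define
$$f_s=\lambda\Big(\ell_0+\frac12\sum_{1\le s'<s}\ell_{s'}\Big),\qquad\ell_s=\frac1{1+e^{f_s}}.$$
The sequence $\ell_s$ is strictly decreasing. For a filter, let $I_s$ be the set of samples first active at step $s$, and $U_s$ the set of samples never active before step $s$.

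**Proposition B.1.** *For every fixed $s\ge1$:*

1. *The margins satisfy $n^{-1}\sum_i(M_i^{(s)}-f_s)^2=o(1)$.*
2. *Up to $o(n)$ samples, the active set of a filter is the own-class part of $I_0\cup I_1$, together with the other-class part of $I_1$ when $s=1$.*

*Proof of Propositions 5.2 and B.1.* Assume Proposition B.1 for $1\le s<t$. We control the masks up to step $t$, and then prove it for $s=t$.

For $l=0,1$, let $b_l^+$ and $b_l^-$ be the restrictions of $\sqrt{2/n}\,(c_i)_i$ to the own-class and other-class parts of $I_l$. These four vectors are orthogonal. By Lemma A.2, $\|b_0^\pm\|^2\to1/2$ and $\|b_1^\pm\|^2\to1/4$. For steps before $t$, the hypothesis gives
$$\begin{aligned}a^{(0)}&=\ell_0(b_0^++b_0^-),\\a^{(1)}&=\ell_1(b_0^++b_1^++b_1^-)+o(1),\\a^{(s)}&=\ell_s(b_0^++b_1^+)+o(1)\qquad(s\ge2).\end{aligned}\tag{4}$$
Put $\hat a=a^{(0)}/\|a^{(0)}\|$ and
$$A=\langle\hat a,\zeta\rangle,\qquad B=\langle a^{(1)},\zeta\rangle/\ell_1,\qquad G^s=\langle a^{(s)},\zeta\rangle/\ell_s.$$
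A subscript $k$ denotes evaluation at $\zeta_k$. Up to $o(1)$, the variances of $A$, $B$, $G^s$ and $B-G^s$ are $1$, $1$, $3/4$ and $1/4$. Both $B$ and $G^s$ have covariance $1/2+o(1)$ with $A$. Their conditional variances given $A$ therefore tend to $3/4$ and $1/2$.

*The second mask.* Let $\mathcal I=\{k\notin S_1:|B_k|\ge1.1u\}$. Given $B\in[1.1u,1.2u]$, we have $|A|<u$ with probability tending to one. Hence $|\mathcal I|=dp^{1.21+o(1)}$.

A coordinate of $S_1$ has candidate $\|a^{(0)}\|A_k+\ell_1B_k$, and $\|a^{(0)}\|\ge\ell_1$ for small $p$. If $A_k\ge u$ and this candidate is below $1.1\ell_1u$, then $A_k+B_k<1.1u$. The component of $B_k$ independent of $A_k$ is then below $-(0.4-o(1))u$. Negative $A_k$ is symmetric. So the number of coordinates of $S_1$ whose candidate has magnitude below $1.1\ell_1u$ is at most
$$dp^{1+0.16/0.75-o(1)}=o(|\mathcal I|),$$
because $0.16/0.75>0.21$. At least $K$ candidates thus have magnitude at least $1.1\ell_1u$. Together with the bound on mask sizes, this gives
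$$\tau_2\ge1.1\ell_1u,\qquad S_2\setminus S_1\subset\mathcal I,\qquad|S_1\triangle S_2|\le dp^{1.21-o(1)}.\tag{5}$$

*Later masks.* Let $\mathcal B$ contain the $k\in S_2$ for which some $G_k^s$, $2\le s<t$, has sign opposite to $v_k^{(2)}$. Up to a global sign change and $dp^{2-o(1)}$ exceptions, such a column satisfies one of the following.

- $A\ge u$ and $G^s<0$. This has probability at most $p^{1+(1/4)/(1/2)-o(1)}$.
- $A\ge u$ and $A+B<0$. This has probability at most $p^{4-o(1)}$.
- $B\ge1.1u$ and $G^s<0$. Then $B-G^s\ge1.1u$, which has probability at most $p^4$.

Hence $|\mathcal B|\le dp^{3/2-o(1)}$.

Let $R_s=\bigcup_{2\le s'<s}(S_{s'}\triangle S_{s'+1})$. A coordinate in $S_s\setminus(R_s\cup\mathcal B)$ has not decreased in magnitude since step 2, so its next candidate has magnitude at least $1.1\ell_1u$. If such a coordinate is dropped, every entrant has $|G_k^s|\ge1.1u$, and there are at most $dp^{1.21/0.75-o(1)}\le dp^{3/2}$ entrants. Otherwise, all dropped coordinates lie in $R_s\cup\mathcal B$. The numbers of entrants and dropped coordinates differ by at most $dp^{2-o(1)}$. Induction on $s$ gives
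$$|R_t|\le dp^{3/2-o(1)}.\tag{6}$$

*Margins.* Write $\alpha=\alpha^{(t)}$. By (5) and (6),
$$v^{(t)}=(\Xi^\top\alpha)_{S_1}+e,\tag{7}$$
where $e$ satisfies (2) with $\vartheta=1.21$. By (3) and (4),
$$h^{(t)}/K=\alpha+\kappa\langle\hat a,\alpha\rangle\hat a+o(1),\qquad\langle\hat a,\alpha\rangle=f_t/\lambda+o(1).\tag{8}$$
In the original units, the noise pre-activations are therefore $2f_tc_ig_i^{(0)}$, up to an error with mean square $o(1)$. The signal contributes $O(n\mu^2/K)=o(1)$ to each logit. Averaging over filters and using Lemma A.2(2) proves item 1.

*Gates.* The first two terms of $h_i^{(t)}/K$ in (8) both have the sign of $c_i$. By the hypothesis, $|\alpha_i|\ge\ell_1/\sqrt n$ for all but $o(n)$ previously active samples. So all but $o(n)$ of them satisfy $c_ih_i^{(t)}>0$. This proves item 2 for $t=1$.

For $t\ge2$, it remains to show $|I_t|=o(n)$. Write $\alpha=\varkappa a^{(0)}+\alpha^\perp$ with $\alpha^\perp\perp a^{(0)}$. Then $\varkappa\ge1$ and
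$$v^{(t)}-\varkappa v^{(1)}=(\Xi^\top\alpha^\perp)_{S_1}+e.$$
All coefficient vectors here vanish on $U_t$. The first term has norm $O(\sqrt K)$ by (3), and Lemma A.1(4) applies to it. The second is $v_\pi-v_{\pi'}$, where $\pi$ is the actual parameter and $\pi'$ replaces all thresholds after the first by zero. Lemma A.1(3) applies to it with $\epsilon=p^{0.6}$. Since $\|v^{(1)}\|\asymp u\sqrt K$,
$$\|(h^{(t)}-\varkappa h^{(1)})_{U_t}\|=O(\sqrt{nK})=o\big(\sqrt n\,\|v^{(1)}\|\big).$$
Every $i\in I_t$ has $h_i^{(1)}<0\le h_i^{(t)}$, so $|h_i^{(1)}|\le|h_i^{(t)}-\varkappa h_i^{(1)}|$. By Lemma A.2(3), only $o(n)$ samples of $U_t$ can satisfy this. □

Since $f_{s+1}-f_s\ge\lambda\ell_s/2$, with $f_0=0$, we have $e^{f_{s+1}}\ge e^{f_s}+\lambda/4$. The loss is 1-Lipschitz in the margin, so
$$L_S(W^{(t)})\le e^{-f_t}+o(1)\le\frac4{4+\lambda t}+o(1).$$
This proves Theorem 4.2(1).

## C. Population Error

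### C.1. Reduction to Two Norms

Under either algorithm, a filter's own signal weight is nonnegative and its other signal weight is nonpositive. In the units of Definition 5.1, let $\Gamma_j$ be the contribution of $\mu e_j$ to $F_j$. For the final noise weights $v=(v_q)_q$, put
$$\Delta(v)=\frac1m\sum_r(v_{1,r}-v_{2,r}),\qquad\Lambda(v)=\sum_{j=1}^2\Big\|\frac1m\sum_r|v_{j,r}|\Big\|,$$
with absolute values taken entrywise. Offsets are measured in the same units.

**Lemma C.1.** *For every $\beta$,*
$${\rm err}_\beta\ge\tfrac12\bar\Phi\big(2\Gamma_{\max}/\|\Delta(v)\|\big).$$
*If $|\beta-\beta^*|\le\Gamma_{\min}/2$, then also ${\rm err}_\beta\le\exp\big(-\Gamma_{\min}^2/(8\Lambda(v)^2)\big)$.*

*Proof of Lemma C.1.* Let $\Psi(\xi)$ be the noise contribution to $F_1-F_2$. It is $\Lambda(v)$-Lipschitz with mean $\beta^*$, so Gaussian concentration gives the upper bound.

For the lower bound, ${\rm err}_\beta\ge\frac12\mathbb P(|\Psi-\beta|>\Gamma_{\max})$. Moreover, $\Psi(\xi)-\Psi(-\xi)=\langle\Delta(v),\xi\rangle$. When this exceeds $2\Gamma_{\max}$ in magnitude, the event $|\Psi-\beta|>\Gamma_{\max}$ holds at $\xi$ or at $-\xi$. □

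### C.2. Signal Learning

Consider PDT and put $L=\sum_{s<t}\ell_s$. When its gate is open, the own signal weight increases by $\mu\sqrt{n/2}\,(\ell_s+o(1))\ge c\ell_s/p$. The noise candidates have squared norm $O(d)$, so only $O(dp^2)=o(K)$ of them are this large. The signal weight is therefore retained.

Its gate is open in a fraction $1/2+o(1)$ of the filters at step 0, and in all filters afterwards. Hence
$$\Gamma_j=\mu^2\sqrt{n/2}\,\big(L-\ell_0/2+o(1)\big)\asymp L\mu^2\sqrt n.\tag{9}$$

### C.3. Noise Memorization

Items 2 and 3 of Theorem 4.2 follow from (9), Lemma C.1 and the next lemma.

**Lemma C.2.** *For PDT, $cL^2d_{\rm eff}\le\|\Delta(v)\|^2\le\Lambda(v)^2\le CL^2d_{\rm eff}$.*

*Proof of Lemma C.2.* Note that $d_{\rm eff}\asymp d(pu)^{4/3}+Ku^2/m$. The middle inequality is immediate.

*Upper bound.* For each filter, let $E$ be the union of $R_t$, the set $S_1\triangle\{k:|A_k|\ge u\}$, and the set $\{k:|v_k|>2uL\}$. By (4), $\|\alpha^{(t)}-\alpha^{(s)}\|\le L+o(1)$, so the last set has size at most $dp^{2-o(1)}$. Thus $|E|\le dp^{3/2-o(1)}$.

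Split $v=v^E+v^A+v^B$, where $v^E$ is the restriction to $E$ and $v^A$ the restriction to $S_1\setminus E$. By (2), $\Lambda(v^E)^2\le dp^{3/2-o(1)}$. By (5),
$$|v_k^A|\le2uL\,\mathbb 1\{|A_k|\ge u\},\qquad|v_k^B|\le2uL\,\mathbb 1\{|B_k|\ge1.1u\},$$
and $v^B=0$ when $t=1$.

For any two distinct filters, Lemma A.2(1) shows that $A_q,A_{q'}$ have correlation $\theta=\pm1/2+o(u^{-2})$. Bound the logarithm of their joint density by its tangent plane at the corner of each of the four quadrants. This gives
$$\mathbb P(|A_q|\ge u,\ |A_{q'}|\ge u)\le Cu^{-2}e^{-u^2/(1+|\theta|)}\le Cu^{-2}(pu)^{4/3}.$$
Consequently,
$$\langle|v_q^A|,|v_{q'}^A|\rangle\le CL^2d(pu)^{4/3},\qquad\|v_q^A\|^2\asymp L^2Ku^2.\tag{10}$$
The second estimate uses (3), (7) and $\langle\hat a,\alpha^{(t)}\rangle\asymp L$. Expanding the squares gives $\Lambda(v^A)^2\le CL^2d_{\rm eff}$.

For $v^B$, take two filters of the same class. Up to $o(n)$, there are $n/2$ samples initially active in exactly one of them. In that filter, the next gate is determined by the label. In the other filter, it is open for half of these samples of each label, by Lemma A.2(3). So the gates at step 1 differ on at least $n/4-o(n)$ samples.

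It follows that ${\rm Var}(B_q-B_{q'})\ge1/2-o(1)$. The covariance of $B_q,B_{q'}$ is nonnegative, so both of $B_q\pm B_{q'}$ have variance at most $7/2+o(1)$. Therefore
$$\mathbb P(|B_q|\ge1.1u,\ |B_{q'}|\ge1.1u)\le p^{2.2^2/3.5-o(1)}\le p^{1.38}.$$
Hence $\Lambda(v^B)^2\le dp^{1.21-o(1)}/m+dp^{1.38-o(1)}$. Since $1.38>4/3$,
$$\Lambda(v^E)^2+\Lambda(v^B)^2=o(d_{\rm eff}).\tag{11}$$
This proves the upper bound.

*Lower bound.* By (10),
$$\|\Delta(v^A)\|^2\ge cL^2Ku^2/m-CL^2d(pu)^{4/3}.$$
Together with (11), this settles the case where $Ku^2/m$ exceeds a large constant times $d(pu)^{4/3}$. It remains to prove $\|\Delta(v)\|^2\ge cL^2d(pu)^{4/3}$.

Let $\hat c$ have entries $n^{-1/2}$ on class 1 and $-n^{-1/2}$ on class 2. Put $Z_k=\langle\hat c,\zeta_k\rangle$ and $z_*=2\sqrt2u/3$. For a class-1 filter, $\theta=\langle\hat a,\hat c\rangle=1/\sqrt2+o(u^{-2})$. Uniformly for $z\in[z_*,z_*+1]$, the Gaussian tail estimate gives
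$$Q(\theta,z)\asymp u^{-1}e^{-u^2/2-(\sqrt2z-u)^2/2}=u^{-1}e^{-z^2/4-u^2/3-\frac34(z-z_*)^2}=p^{10/9+o(1)}.$$
Apply Lemma A.3 to $\alpha^{(t)}$, and after a sign change to the class-2 filters. The errors from (7) and Lemma A.1(2) total at most $dp^{1.21-o(1)}$, which is negligible because $1.21>10/9$. We obtain
$$\sum_{k:Z_k\ge z}\Delta(v)_k\ge cLd\,u^{-1}e^{-z^2/4-u^2/3}.$$

Define the test vector
$$\psi_k=\int_{z_*}^{z_*+1}e^{z^2/4}\,\mathbb 1\{Z_k\ge z\}\,dz.$$
Then $\langle\psi,\Delta(v)\rangle\ge cLd\,u^{-1}e^{-u^2/3}$. On this interval, $|\{k:Z_k\ge z\}|\le Cd\,u^{-1}e^{-z^2/2}$, so
$$\|\psi\|^2\le\frac{Cd}u\iint_{[z_*,z_*+1]^2}e^{-|z^2-z'^2|/4}\,dz\,dz'\le\frac{Cd}{u^2}.$$
By Cauchy–Schwarz, $\|\Delta(v)\|^2\ge cL^2de^{-2u^2/3}\asymp L^2d(pu)^{4/3}$. □

## D. Removing the Offset

In this section $p,m,t,\lambda,\nu$ are fixed, all constants may depend on them, and $o(1)$ refers to $n\to\infty$. In particular, $\varepsilon_0\to0$. Our goal is to show that
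$$\beta^*=\frac1{m\sqrt{2\pi}}\sum_r\big(\|v_{1,r}^{(t)}\|-\|v_{2,r}^{(t)}\|\big)$$
is $o(\sqrt d)$. We show that it is stable under small changes of the input, and then use the symmetry between the classes.

Call a family of at most $n$ numbers *diffuse* if for every $\epsilon>0$ there is $\varsigma>0$ such that, for large $n$, at most $\epsilon n$ of them lie in $[-\varsigma,\varsigma]$.

Let $\mathcal G$ be the event used for Theorem 4.2, intersected with three events of probability $1-o(1)$:

- $\max_{q,k}|\omega_{q,k}|=O(\sqrt{\log d})$;
- the entries of each $\Xi\omega_q/\sqrt d$ are diffuse, which follows from the DKW inequality;
- the small-ball event constructed in the next proof.

All estimates below are uniform on $\mathcal G$. On this event, Appendix B gives $\|a^{(s)}\|\ge c$, $\|v^{(s)}\|\ge c\sqrt d$ for $s\ge1$, and $|S_1\cap\dots\cap S_t|\ge K/2$. The thresholds are $O(1)$, because the candidates have squared norm $O(d)$.

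**Lemma D.1.** *On $\mathcal G$, for every filter and $1\le s<t$:*

1. *All but $o(n)$ samples outside $U_s$ satisfy $c_ih_i^{(s)}>0$.*
2. *The numbers $h_i^{(s)}/\sqrt d$, $i\in U_s$, are diffuse.*

*Proof of Lemma D.1.* Let $\pi$ be the actual parameter up to step $s$. By Lemma A.1(2),
$$h^{(s)}/D=\mathbb E[\zeta V_\pi(\zeta)]+o(1).\tag{12}$$
Each $H_\tau$ is nondecreasing, so $V_\pi$ is nondecreasing in the direction $c_ie_i$. Its slope in that direction is $|\alpha_i^{(s)}|$ on the set of columns retained at every step. This set has Gaussian measure at least $p/3$.

For nondecreasing $\varphi$ and standard normal $Z$, we have $\mathbb E[Z\varphi(Z)]\ge\mathbb E\varphi'(Z)$. So $c_i$ times the $i$-th entry of the expectation in (12) is at least $p|\alpha_i^{(s)}|/3$. The margins have bounded mean square, so the numbers $\sqrt n|\alpha_i^{(s)}|$, $i\notin U_s$, are diffuse. This proves item 1.

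For item 2, we first note that
$$\tilde\pi-\pi=o(1)\quad\Longrightarrow\quad\|v_{\tilde\pi}-v_\pi\|=o(\sqrt d).\tag{13}$$
Indeed, consider the first thresholding decision on which $\pi$ and $\tilde\pi$ differ for a given column. For any fixed $\epsilon>0$, either a linear form of norm at least $c$ is within $\epsilon$ of $\pm\tau_{s'}$ for some $s'$, or a linear form of norm $o(1)$ exceeds $\epsilon/2$ in magnitude. By Lemma A.1(2), this affects $(O(\epsilon)+o(1))d$ columns. Lemma A.1(1) then gives (13).

Define the *type* of a sample as its label together with its gates in all filters before step $t$. There are at most $2^{2mt+1}$ types. We claim that each $a_q^{(s)}$, $s<t$, is within $o(1)$ of a vector that is constant on types.

This holds for $s=0$. If it holds before step $s$, replace the vectors in $\pi$ by their averages over types to obtain $\tilde\pi$. By (13) and Lemma A.1(2), (12) also holds with $\tilde\pi$. Its expectation is then constant on types, by permutation symmetry. The loss derivatives are Lipschitz in the logits, and the gates are part of the type. This proves the claim at step $s$.

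Round the type values and thresholds toward zero on a grid of mesh $1/n$. The resulting $\tilde\pi$ is within $o(1)$ of $\pi$, has vectors vanishing on $U_s$, and belongs to a deterministic family of size $e^{O(n)}$.

Fix a member of this family and a set $U$ on which its vectors vanish. Given the other rows, the entries of $\Xi v_{\tilde\pi}$ in $U$ are i.i.d. Gaussian. If $\|v_{\tilde\pi}\|\ge c\sqrt d$, the probability that at least $\epsilon n$ of them have magnitude at most $\varsigma\sqrt d$ is at most $2^n(\varsigma/c)^{\epsilon n}$. For small $\varsigma=\varsigma(\epsilon)$, the union over the family and over $U$ has probability at most $e^{-n}$. Excluding these unions for $\epsilon=1,1/2,\dots,1/n$ defines the small-ball event.

Finally, (13) and Lemma A.1(3) give $\|(\Xi(v_\pi-v_{\tilde\pi}))_{U_s}\|=o(\sqrt{nd})$, which proves item 2. □

**Lemma D.2.** *Fix $R$. Suppose two inputs in $\mathcal G$ differ in at most $R\sqrt d$ noise coordinates of the data and initialization, in at most $R\sqrt n$ labels, and arbitrarily in the initial signal gates. Then their values of $\beta^*$ differ by $o(\sqrt d)$.*

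*Proof of Lemma D.2.* Mark the second run by primes, and let $E$ be the set of changed coordinates. By Lemma A.1(1) and $\log^2d=o(n)$,
$$\|\Xi_E\|^2+\|\Xi_E'\|^2+|E|\log d=O(n+\sqrt d\log d)=o(\sqrt{nd}).\tag{14}$$
Thus $\|\Xi\omega_q-\Xi'\omega_q'\|=o(\sqrt{nd})$. By diffuseness, only $o(n)$ initial gates differ, so $a^{(0)}-a'^{(0)}=o(1)$.

Suppose that, for all filters, the coefficient vectors before step $s$ differ by $o(1)$ and the weights $v^{(s-1)}$ differ by $o(\sqrt d)$. The candidate vectors $x,x'$ then differ by $o(\sqrt d)$. Assume $\tau_s\le\tau_s'$, by symmetry. For $k\in S_s'\setminus S_s$, the number $|x_k|$ is within $|x_k-x_k'|$ of $\tau_s$. As in (13), there are $o(d)$ such coordinates. Both masks have size $K+o(d)$, so $|S_s\triangle S_s'|=o(d)$ and $\|v^{(s)}-v'^{(s)}\|=o(\sqrt d)$. The loss derivatives at step $s$ therefore differ by $o(1)$ in mean square.

For $s<t$, it remains to compare the gates. On samples previously active in both runs, they agree with $o(n)$ exceptions, by Lemma D.1(1). Also $|U_s\triangle U_s'|=o(n)$, by induction.

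Put $U=U_s\cap U_s'$, and let $v''$ be obtained by applying the parameter of the second run to $\Xi$. It agrees with $v'^{(s)}$ outside $E$. By (14),
$$\|\Xi'v'^{(s)}-\Xi v''\|=o(\sqrt{nd}),\qquad\|v''-v^{(s)}\|=o(\sqrt d).$$
Lemma A.1(3) now gives $\|(h^{(s)}-h'^{(s)})_U\|=o(\sqrt{nd})$. By Lemma D.1(2), only $o(n)$ gates in $U$ differ. Hence $a^{(s)}-a'^{(s)}=o(1)$, and the induction continues up to $v^{(t)}$. □

*Proof of Theorem 4.3.* Condition 4.1 holds for large $n$, so the lower bound follows from Theorem 4.2.

Exchanging the two classes preserves the law of the input and negates $\beta^*$. Hence $\mathcal G\cap\{\beta^*\le0\}$ has probability at least $1/4$ for large $n$. Suppose that, for some $\epsilon>0$, the event $\mathcal G\cap\{\beta^*>\epsilon\sqrt d\}$ has probability bounded below along a subsequence.

Equip the inputs with the Hamming distance that has weight $d^{-1/2}$ per noise coordinate, $n^{-1/2}$ per label, and zero on the signal gates. The squared weights sum to at most 2. McDiarmid's inequality, applied to the distance from the first event, shows that the two events are at bounded distance. This contradicts Lemma D.2.

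The negative tail is symmetric. So $|\beta^*|\le\epsilon\sqrt d$ with probability at least $1-\delta-o(1)$. By (9), $\Gamma_{\min}\ge c\sqrt d$. For small $\epsilon$, Lemma C.1 applies with $\beta=0$, and gives the same absolute constant as in Theorem 4.2. □

## E. Pruning after Training

Let $\hat c$ now be the normalized indicator vector of class 1. In this section, $\alpha_q$ denotes $\alpha_q^{(t)}$ at the end of dense training.

### E.1. Dense Stage

**Lemma E.1.** *Fix $0<\theta<\sqrt{2/3}$. If $t\ge t_0(\lambda,\theta)$ and $p$ is small enough, then at least $m/(2t)$ class-1 filters satisfy $\langle\alpha_q,\hat c\rangle\ge\theta\|\alpha_q\|$.*

*Proof of Lemma E.1.* Put $\rho_{q,i}^{(s)}=\sqrt{n/2}\,\alpha_{q,i}^{(s)}$, so that $|\rho_{q,i}^{(s)}|\le s$. Since $\|\Xi\Xi^\top/d-I\|=o(1)$, the noise pre-activations equal $\lambda\rho_{q,i}^{(s)}$, up to errors with mean square $o(1)$. The signal contributes $O(n\mu^2/d)=o(1)$.

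By Markov's inequality, all but $o(n)$ samples $i$ have $\bar g_i^{(0)}=1/2+o(1)$ and have errors with mean square $o(1)$ over the filters, at every step up to $t$. Fix such a sample, and let bars denote averages over its own-class filters. Then
$$M_i^{(s)}=\lambda\bar\rho_i^{(s)}+o(1).$$
In particular, $\ell_i^{(s)}$ is bounded below in terms of $\lambda,t$. So, apart from an $o(1)$ fraction of filters, once the sample has been active it stays active in own-class filters and stays inactive in the others. Hence $\bar g_i^{(s)}\ge1/2-o(1)$, and
$$M_i^{(s+1)}=M_i^{(s)}+\frac{\lambda\bar g_i^{(s)}}{1+e^{M_i^{(s)}}}+o(1).$$
Each step increases $e^{M_i}$ by an amount between $\lambda/4-o(1)$ and $e^\lambda$. Put $T=\lambda^{-1}\log t$. It follows that $\bar\rho_i^{(t)}=T+O_\lambda(1)$, where $O_\lambda$ hides constants independent of $t$.

Put $L_i=\sum_{s<t}\ell_i^{(s)}$. Own-class filters have $0\le\rho_{q,i}^{(t)}\le L_i$. Those active from step 1 onward have $\rho_{q,i}^{(t)}\ge L_i-1/2$. Thus $\bar\rho_i^{(t)}\ge\bar g_i^{(1)}(L_i-1/2)-o(1)$, and
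$$\overline{(\rho_i^{(t)})^2}\le L_i\,\bar\rho_i^{(t)}\le\frac{T^2}{\bar g_i^{(1)}}+O_\lambda(T+1).$$
All but an $o(1)$ fraction of the other-class filters have $|\rho_{q,i}^{(t)}|\le1$.

By Lemma A.2, the mean of $\bar g_i^{(1)}$ over class 1 is $3/4+o(1)$. Since $1/x\le3-2x$ on $[1/2,1]$, the mean of $1/\bar g_i^{(1)}$ over the samples considered is at most $3/2+o(1)$. The exceptional samples and filters contribute $o(1)$. Averaging over class-1 filters gives
$$\frac1m\sum_r\langle\alpha_{1,r},\hat c\rangle=T+O_\lambda(1),\qquad\frac1m\sum_r\|\alpha_{1,r}\|^2\le\frac32T^2+O_\lambda(T+1).$$
For large $t$, the mean of $\langle\alpha_{1,r},\hat c\rangle-\theta\|\alpha_{1,r}\|$ is therefore at least 1. Each term is at most $2t$, which proves the lemma. □

### E.2. Pruning and Fine-Tuning Stage

*Proof of Theorem 4.4.* Choose $0<\theta<\sqrt{2/3}$ with $2/(1+\theta^2)<6/5+\gamma$, and take $t_0$ from Lemma E.1. Let $\chi$ be the ratio of the fine-tuning learning rate to $\eta$, with $\chi=0$ if $t'=0$.

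Fix a filter, put $\hat\alpha=\alpha/\|\alpha\|$, and let $S$ be its mask. Its final noise weights are
$$v=\big(\Xi^\top(\alpha+\chi\alpha')\big)_S,$$
where $\|\alpha'\|\le\sqrt2\,t'$ and $c_i\alpha_i'\ge0$ for all $i$.

By (3), immediately after pruning we have $h=K((1+\kappa)\alpha+o(1))$. In the original units, the margins have mean square $O(p^2u^4)=o(1)$. Moreover, all but $o(n)$ own-class samples of $I_0$ are active. There are $n/4+o(n)$ of these, and each has $\rho_{q,i}^{(t)}\ge1/2$. If $t'\ge1$, the first fine-tuning step alone therefore gives $\langle\alpha',\alpha\rangle\ge1/8-o(1)$. In all cases,
$$\langle\alpha+\chi\alpha',\hat\alpha\rangle\ge\frac{c(1+\chi)}t,\qquad\Gamma_{\max}=O\big((1+\chi)\mu^2\sqrt n\big).\tag{15}$$

Put $z=2\theta u/(1+\theta^2)<u$ and $\mathcal J=\{k:\langle\hat c,\zeta_k\rangle\ge z\}$. Then
$$|\mathcal J|=dp^{4\theta^2/(1+\theta^2)^2+o(1)},\qquad Q(\theta,z)=p^{1+\theta^2(1-\theta^2)/(1+\theta^2)^2+o(1)}.$$
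Apply Lemma A.3 with $\hat a=\hat\alpha$, changing signs for class-2 filters. Up to an error of $(1+\chi)dp^{2-o(1)}$, the sum $\sum_{k\in\mathcal J}v_k$ is nonnegative for every class-1 filter and nonpositive for every class-2 filter. For each filter from Lemma E.1, it is at least $c(1+\chi)dQ(\theta,z)/t$, by (15) and the monotonicity of $Q$.

The exponent of $Q$ is below 2, so the errors are negligible. By Cauchy–Schwarz,
$$\|\Delta(v)\|^2\ge\frac1{|\mathcal J|}\Big(\sum_{k\in\mathcal J}\Delta(v)_k\Big)^2\ge(1+\chi)^2\,dp^{2/(1+\theta^2)+o(1)}.$$
Combine this with (15) and Lemma C.1. The factor $1+\chi$ cancels, and the strict inequality $2/(1+\theta^2)<6/5+\gamma$ absorbs the remaining constants for small $p$. □
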